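# A short convergence proof for online regularized pairwise learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Guo, Ying and Zhou proved that the last iterate of online regularized pairwise learning with the hinge loss converges whenever the step sizes vanish and have a divergent sum. They also gave rates for polynomially decaying step sizes. Their analysis controls the dependence between the iterate and the reused examples through localized Rademacher averages. We give a short, self-contained proof of these results. The idea is to linearize the local empirical error at the expectation of the iterate. This point is not random, so the dependence is controlled by the variance of an i.i.d. average and the Cauchy–Schwarz inequality. One induction then covers all the polynomial step sizes and removes a logarithmic factor from the fastest rate.

**Keywords** Pairwise learning · Online learning · Last iterate · Jensen's inequality · RKHS

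**Mathematics Subject Classification** 68Q32 · 68T05 · 62L20

## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^d$ be an input space and $\mathcal Y\subseteq\mathbb R$ an output space. Examples $z_t=(x_t,y_t)$, $t\in\mathbb N$, arrive independently from a distribution $\rho$ on $\mathcal Z=\mathcal X\times\mathcal Y$. In *pairwise learning*, a hypothesis $f:\mathcal X^2\to\mathbb R$ is judged on two examples at a time. Ranking, metric learning and AUC maximization are of this kind.

Our hypotheses lie in the reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ of a Mercer kernel $K$ on $\mathcal X^2$. Thus $f(x,x')=\langle f,K_{(x,x')}\rangle_K$, where $K_{(x,x')}=K((x,x'),\cdot)$. As in the analysis of [5], the quantity
$$\kappa=\sup_{x,x'\in\mathcal X}\sqrt{K((x,x'),(x,x'))}$$
is taken to be finite. We exclude the trivial case $\kappa=0$.

The online algorithm considered here pairs each new example with all earlier ones and takes a subgradient step. The current iterate was computed from those same earlier examples, so the step is biased, and the analysis for univariate losses [17] does not carry over directly. Guo, Ying and Zhou [5] overcame this difficulty with a deviation inequality that holds uniformly over a ball of $\mathcal H_K$.

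In this paper, we prove their theorems without any uniform estimate. We use instead an approximate Jensen inequality (Lemma 3.2), whose proof takes a few lines. Apart from basic facts about Hilbert spaces and expectations, no outside result is needed.

Section 2 recalls the algorithm, states the results and compares the argument with earlier ones. Section 3 contains the proofs, and Section 4 concludes.

## 2 Learning algorithm and main results

Fix $M>0$ and a measurable function $r:\mathcal Y^2\to[-M,M]$. The hinge loss is $\ell(s,r)=(1-rs)_+$. As its subgradient in $s$ we take $\ell'(s,r)=-r$ when $rs\le1$, and $\ell'(s,r)=0$ otherwise.

**Definition 1** ([5]) For $\lambda>0$ and step sizes $\eta_t>0$, online regularized pairwise learning starts from $f_1=f_2=0$ and sets
$$f_{t+1}=f_t-\eta_t\Big[\frac1{t-1}\sum_{j=1}^{t-1}\ell'\big(f_t(x_t,x_j),r(y_t,y_j)\big)K_{(x_t,x_j)}+\lambda f_t\Big],\qquad t\ge2. \tag{1}$$

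The risk and its regularized minimizer are
$$\mathcal E(f)=\iint\ell\big(f(x,x'),r(y,y')\big)\,d\rho(z)\,d\rho(z'),\qquad f_\lambda=\arg\min_{f\in\mathcal H_K}\Big\{\mathcal E(f)+\frac\lambda2\|f\|_K^2\Big\}.$$
The minimizer exists and is unique because the objective is continuous and strongly convex. The first result is the general convergence theorem [5, Theorem 1].

**Theorem 1** *Let $\lambda>0$. If $\eta_t\to0$ and $\sum_{t\ge2}\eta_t=\infty$, then $\mathbb E\|f_T-f_\lambda\|_K^2\to0$ as $T\to\infty$. In particular, $\mathbb E\|f_T-f_\lambda\|_K\to0$.*

The second result gives the rates.

**Theorem 2** *Let $\lambda>0$, $0<\alpha\le1$ and $\eta_t=\frac1{\lambda t^\alpha}$. Then, for every $T\ge1$,*
$$\mathbb E\|f_{T+1}-f_\lambda\|_K^2\le\frac{11\,\kappa^2M^2}{\lambda^2T^\alpha}.$$

This contains Theorems 2 and 3 of [5]. Those assume $\lambda\le1$ and give the bounds $C_1/(\lambda^2T^\alpha)$ for $\alpha<1$ and $C_2\log T/(\lambda^2T)$ for $\alpha=1$, where both constants exceed $10^4\kappa^2M^2$. The order $T^{-\alpha}$ cannot be improved for algorithm (1); see Remark 3.1.

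To pass to the excess generalization error, let $\mathcal E^*$ be the infimum of $\mathcal E$ over all measurable functions, and put $\mathcal D(\lambda)=\mathcal E(f_\lambda)-\mathcal E^*+\frac\lambda2\|f_\lambda\|_K^2$.

**Corollary 3** *If $\eta_t=\frac1{\lambda t}$, then*
$$\mathbb E\big[\mathcal E(f_{T+1})\big]-\mathcal E^*\le\frac{\sqrt{11}\,\kappa^2M^2}{\lambda\sqrt T}+\mathcal D(\lambda). \tag{2}$$
*When $\mathcal D(\lambda)=\mathcal O(\lambda^\beta)$ with $0<\beta\le1$, the choice $\lambda=T^{-\frac1{2(1+\beta)}}$ makes this $\mathcal O\big(T^{-\frac\beta{2(1+\beta)}}\big)$.*

Taking $\lambda=(\log^2T/T)^{\frac1{2(1+\beta)}}$ in (2) instead recovers [5, Corollary 4], whose bound has an extra factor $\sqrt{\log T}$.

### 2.1 Related work and discussion

Wang et al. [14] and Kar et al. [6] bounded the average risk of online pairwise learners, using covering numbers and Rademacher averages respectively. The last iterate of (1) was analyzed in [5], which is the closest work to ours. We keep its overall plan, a recursion for $\mathbb E\|f_t-f_\lambda\|_K^2$.

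The central estimate of [5], its Lemma 3.3, follows the method of [11]. It peels a ball of $\mathcal H_K$ into shells and applies McDiarmid's inequality, symmetrization and the contraction principle on each shell. It then takes a union bound and integrates the tail. Our Lemma 3.2 replaces all of these steps. We also do without the estimates for sums of products that [5] quotes to obtain its rates.

We are not aware of another published proof of these theorems. Related papers treat the algorithm without regularization [4, 7, 18], the regularized least-square loss [13], or a variant that pairs each example only with its predecessor [16].

Two known methods avoid uniform estimates in batch learning. One is algorithmic stability [2]. To use it here, one would introduce auxiliary empirical minimizers and study how they change when an example is replaced.

The other method is closer to ours. It linearizes the empirical risk at the population minimizer and bounds an i.i.d. average of subgradients; see [12, Chapter 5], [3] and [1, Lemma A.1]. For a non-smooth loss, this requires a measurable choice of subgradients at $f_\lambda$ whose mean is exactly $-\lambda f_\lambda$. The given $\ell'$ need not be such a choice: if $K\equiv1$, $r\equiv1$ and $\lambda<1$, then $f_\lambda=1$ and the mean is $-1$. One therefore appeals to a theorem on interchanging subdifferentials and integrals. We linearize at $\mathbb Ef_t$ instead. Since $f_t-\mathbb Ef_t$ is centered, the mean of the subgradients drops out whatever its value, and no such theorem is needed.

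Linearizing at a mean is the usual proof of Jensen's inequality. A similar comparison with the network average is used in decentralized optimization; see [8] and [15, inequality (3.8)]. Our contribution is to observe that this step suffices to control the bias of algorithm (1). The scalar arguments in Section 3.2 are standard in stochastic approximation; see e.g. [9, 10].

## 3 Technical results and proofs

We drop the subscript $K$ from norms and inner products, and write
$$G=\kappa M,\qquad \gamma_t=\lambda\eta_t,\qquad a_t=\frac{\lambda^2}{G^2}\,\mathbb E\|f_t-f_\lambda\|^2 .$$

### 3.1 General technical results

Let $g(f;z,z')=\ell'\big(f(x,x'),r(y,y')\big)K_{(x,x')}$, so that $\|g(f;z,z')\|\le G$. For $t\ge2$, the local empirical error and its subgradient are
$$\widehat{\mathcal E}^t(f)=\frac1{t-1}\sum_{j=1}^{t-1}\ell\big(f(x_t,x_j),r(y_t,y_j)\big),\qquad \widehat g_t(f)=\frac1{t-1}\sum_{j=1}^{t-1}g(f;z_t,z_j).$$
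Convexity of $\ell$ and the reproducing property give
$$\widehat{\mathcal E}^t(h)\ge\widehat{\mathcal E}^t(f)+\langle h-f,\widehat g_t(f)\rangle\qquad\text{for all }f,h\in\mathcal H_K. \tag{3}$$
For non-random $f$ we have $\mathbb E\,\widehat{\mathcal E}^t(f)=\mathcal E(f)$. The risk $\mathcal E$ is convex and $G$-Lipschitz.

The iterate $f_t$ is a function of $z_1,\dots,z_{t-1}$. It is bounded for each fixed $t$, since $\|f_{t+1}\|\le|1-\gamma_t|\,\|f_t\|+\eta_tG$. In particular, every $a_t$ is finite. Continuity of $K$ makes $\mathcal H_K$ separable, so bounded random elements of $\mathcal H_K$ have well-defined expectations.

We begin with the usual optimality condition for $f_\lambda$.

**Lemma 3.1** For every $f\in\mathcal H_K$,
$$\mathcal E(f)-\mathcal E(f_\lambda)+\lambda\langle f-f_\lambda,f_\lambda\rangle\ge0. \tag{4}$$
Moreover, $\lambda\|f_\lambda\|\le G$.

*Proof* Compare the regularized risk at $f_\lambda+\theta(f-f_\lambda)$, where $0<\theta\le1$, with its minimum. By convexity of $\mathcal E$,
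$$0\le\theta\big[\mathcal E(f)-\mathcal E(f_\lambda)+\lambda\langle f-f_\lambda,f_\lambda\rangle\big]+\frac{\lambda\theta^2}2\|f-f_\lambda\|^2.$$
Divide by $\theta$ and let $\theta\to0$ to get (4). Taking $f=0$ gives $\lambda\|f_\lambda\|^2\le\mathcal E(0)-\mathcal E(f_\lambda)\le G\|f_\lambda\|$. □

Both main theorems follow from the next recursion.

**Theorem 4** *If $t\ge2$ and $\gamma_t\le1$, then*
$$a_{t+1}\le(1-\gamma_t)^2a_t+2\gamma_t(1-\gamma_t)\sqrt{\frac{a_t}{t-1}}+4\gamma_t^2. \tag{5}$$

Its proof rests on the following lemma. If $f$ were independent of the data, Jensen's inequality would give $\mathbb E\,\widehat{\mathcal E}^t(f)\ge\mathcal E(\mathbb Ef)$. The lemma bounds what is lost when $f$ depends on the past examples in an arbitrary way.

**Lemma 3.2** Let $t\ge2$, let $f$ be a bounded measurable $\mathcal H_K$-valued function of $z_1,\dots,z_{t-1}$, and put $m=\mathbb Ef$. Then
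$$\mathbb E\,\widehat{\mathcal E}^t(f)\ge\mathcal E(m)-G\sqrt{\frac{\mathbb E\|f-m\|^2}{t-1}}.$$

*Proof* Because $m$ is not random, the vectors
$$u_j=\int g(m;z,z_j)\,d\rho(z),\qquad j=1,\dots,t-1,$$
are i.i.d., and their norms are at most $G$. Their average $\bar u$ therefore satisfies
$$\mathbb E\|\bar u-\mathbb E\bar u\|^2=\frac{\mathbb E\|u_1-\mathbb Eu_1\|^2}{t-1}\le\frac{G^2}{t-1}.$$
Linearizing at $m$ by (3), we obtain
$$\mathbb E\,\widehat{\mathcal E}^t(f)-\mathcal E(m)\ \ge\ \mathbb E\langle f-m,\widehat g_t(m)\rangle=\mathbb E\langle f-m,\bar u\rangle=\mathbb E\langle f-m,\bar u-\mathbb E\bar u\rangle .$$
The first equality integrates out $z_t$, on which $f$ does not depend. The second uses $\mathbb E(f-m)=0$. The Cauchy–Schwarz inequality finishes the proof. □

*Proof of Theorem 4* Put $v=\widehat g_t(f_t)+\lambda f_\lambda$. Then $\|v\|\le2G$ by Lemma 3.1, and (1) reads
$$f_{t+1}-f_\lambda=(1-\gamma_t)(f_t-f_\lambda)-\eta_tv. \tag{6}$$
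Let $m=\mathbb Ef_t$. Applying (3), then (4) with $f=m$, and then Lemma 3.2, we find
$$\begin{aligned}
\mathbb E\langle f_t-f_\lambda,v\rangle
&\ge\mathbb E\,\widehat{\mathcal E}^t(f_t)-\mathcal E(f_\lambda)+\lambda\langle m-f_\lambda,f_\lambda\rangle\\
&\ge\mathbb E\,\widehat{\mathcal E}^t(f_t)-\mathcal E(m)\\
&\ge-G\sqrt{\frac{\mathbb E\|f_t-m\|^2}{t-1}}\ \ge\ -\frac{G^2}\lambda\sqrt{\frac{a_t}{t-1}}.
\end{aligned}$$
The last step holds because $\mathbb E\|f_t-m\|^2=\mathbb E\|f_t-f_\lambda\|^2-\|m-f_\lambda\|^2$. Now expand the squared norm of (6), take expectations and multiply by $\lambda^2/G^2$. Since $1-\gamma_t\ge0$, this gives (5). □

### 3.2 Proofs of main results

*Proof of Theorem 1* Insert $2\sqrt{a_t/(t-1)}\le a_t+\frac1{t-1}$ into (5). Whenever $\gamma_t\le1$, we get
$$a_{t+1}\le(1-\gamma_t)a_t+\gamma_t\Big(\frac1{t-1}+4\gamma_t\Big). \tag{7}$$
(This is the recursion of [5, Theorem 5] with a smaller constant.)

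Given $\epsilon\in(0,1)$, choose $t_0\ge2$ such that $\frac1{t-1}+4\gamma_t\le\epsilon$ for all $t\ge t_0$. For these $t$ we have $\gamma_t\le1$, and (7) gives $a_{t+1}-\epsilon\le(1-\gamma_t)(a_t-\epsilon)$. Hence, for $T\ge t_0$,
$$a_{T+1}\le\epsilon+a_{t_0}\exp\Big(-\sum_{t=t_0}^T\gamma_t\Big).$$
The sum diverges, so $\limsup_Ta_T\le\epsilon$. As $\epsilon$ was arbitrary, $a_T\to0$. Finally, $\mathbb E\|f_T-f_\lambda\|\le\frac G\lambda\sqrt{a_T}\to0$. □

*Proof of Theorem 2* Here $\gamma_t=t^{-\alpha}$ for $t\ge1$. We show by induction that $a_t\le11\gamma_{t-1}$ for all $t\ge2$. The case $t=2$ holds because $f_2=0$, so that $a_2\le1$ by Lemma 3.1.

The inequalities $t^\alpha-1\le(t-1)^\alpha\le t-1$ can be written as
$$(1-\gamma_t)\gamma_{t-1}\le\gamma_t\qquad\text{and}\qquad\frac1{t-1}\le\gamma_{t-1}.$$
If $a_t\le11\gamma_{t-1}$, then (5) yields
$$\begin{aligned}
a_{t+1}&\le11(1-\gamma_t)^2\gamma_{t-1}+2\sqrt{11}\,\gamma_t(1-\gamma_t)\gamma_{t-1}+4\gamma_t^2\\
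&\le11(1-\gamma_t)\gamma_t+(2\sqrt{11}+4)\gamma_t^2\ \le\ 11\gamma_t,
\end{aligned}$$
because $2\sqrt{11}<7$. □

*Proof of Corollary 3* Since $\mathcal E$ is $G$-Lipschitz,
$$\mathcal E(f_{T+1})-\mathcal E^*\le G\|f_{T+1}-f_\lambda\|+\mathcal D(\lambda).$$
Take expectations and apply Theorem 2 with $\alpha=1$ to get (2). For the stated choice of $\lambda$, both terms in (2) are $\mathcal O\big(T^{-\frac\beta{2(1+\beta)}}\big)$. □

*Remark 3.1* The order in Theorem 2 is attained for every $\alpha\in(0,1]$. Let $K\equiv1$, $\lambda=M=1$ and $r(y,y')=y$, with $y$ uniform on $\{\pm1\}$. Then $\mathcal H_K=\mathbb R$ and $f_\lambda=0$. By induction, $|f_t|\le1$ and $f_{t+1}=(1-\gamma_t)f_t+\gamma_ty_t$. Therefore $a_{t+1}=(1-\gamma_t)^2a_t+\gamma_t^2$.

We have $a_3=\gamma_2^2\ge\gamma_2/2$. If $a_t\ge\gamma_{t-1}/2$, then $a_{t+1}\ge(1-\gamma_t)^2\gamma_t/2+\gamma_t^2\ge\gamma_t/2$. Thus $\mathbb E\|f_{T+1}-f_\lambda\|^2\ge\frac12T^{-\alpha}$ for all $T\ge2$.

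## 4 Conclusion

We have proved the convergence theorem and the rates of [5] by linearizing the local empirical error at the mean of the iterate. This reduces the bias caused by reusing examples to a covariance with an i.i.d. average. The hinge loss entered only through (3) and the bound $\|g\|\le G$. The proof therefore applies unchanged to any loss that is convex and $M$-Lipschitz in its first argument, has a measurable subgradient and has finite risk.

Our argument gives bounds in expectation and needs $\lambda>0$. It does not address two further questions raised in [5], namely fast rates with high probability and the case $\lambda=0$. For the latter, see [7].

## References

1. Areces, F., Duchi, J., Sommers, M.: Finding a stationary point of a stochastic convex problem. arXiv:2607.06883 (2026)
2. Bousquet, O., Elisseeff, A.: Stability and generalization. J. Mach. Learn. Res. **2**, 499–526 (2002)
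3. Carmon, D., Livni, R., Yehudayoff, A.: The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398 (2023)
4. Chen, X., Lei, Y.: Refined bounds for online pairwise learning algorithms. Neurocomputing **275**, 2656–2665 (2018)
5. Guo, Z.C., Ying, Y., Zhou, D.X.: Online regularized learning with pairwise loss functions. Adv. Comput. Math. (2016). doi:10.1007/s10444-016-9479-7
6. Kar, P., Sriperumbudur, B., Jain, P., Karnick, H.: On the generalization ability of online learning algorithms for pairwise loss functions. ICML (2013)
7. Lin, J., Lei, Y., Zhang, B., Zhou, D.X.: Online pairwise learning algorithms with convex loss functions. Inf. Sci. **406–407**, 57–70 (2017)
8. Nedić, A., Ozdaglar, A.: Distributed subgradient methods for multi-agent optimization. IEEE Trans. Autom. Control **54**, 48–61 (2009)
9. Polyak, B.T.: Introduction to Optimization. Optimization Software, New York (1987)
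10. Rakhlin, A., Shamir, O., Sridharan, K.: Making gradient descent optimal for strongly convex stochastic optimization. ICML (2012)
11. Sridharan, K., Srebro, N., Shalev-Shwartz, S.: Fast rates for regularized objectives. NIPS (2008)
12. Steinwart, I., Christmann, A.: Support Vector Machines. Springer, New York (2008)
13. Wang, C., Hu, T.: Online regularized pairwise learning with least squares loss. Anal. Appl. **18**, 49–78 (2020)
14. Wang, Y., Khardon, R., Pechyony, D., Jones, R.: Generalization bounds for online learning algorithms with pairwise loss functions. COLT (2012)
15. Wu, H., Yin, C., Dai, Y., Wang, L.: Optimal last-iterate rates for the projected decentralized stochastic subgradient method. arXiv:2611.11992 (2026)
16. Yang, Z., Lei, Y., Wang, P., Yang, T., Ying, Y.: Simple stochastic and online gradient descent algorithms for pairwise learning. NeurIPS (2021)
17. Ying, Y., Zhou, D.X.: Online regularized classification algorithms. IEEE Trans. Inf. Theory **52**, 4775–4788 (2006)
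18. Ying, Y., Zhou, D.X.: Online pairwise learning algorithms with kernels. arXiv:1502.07229 (2015)
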